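# On the Limits of Policy Evaluation in Markov Reward Processes with Persistent Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how accurately the limit of Temporal Difference (TD) learning can be estimated when each reward is a function of an observable Markov chain with $n$ states and an independent hidden chain. The hidden chain has boundedly many states, none of them rare, mixes in bounded time, and has a quantitatively invertible transition matrix. The observable chain is lazy or dense and has a nearly uniform invariant distribution. From $T\ge n$ samples, TD learning has worst-case mean squared error at least of order $n/T$. We prove that the minimax error is of order $d_T/T$, up to an additive $\log(T/n)/T$, when the observable transition matrix is known and $T$ exceeds the hitting time by a logarithmic factor. Here $d_T$ is an explicit weighted independence number of the observable chain. The logarithmic term is absent if the hidden transition matrix is also known, or if the observable chain is dense. For dense chains the minimax error is of order $1/T+(n/T)^2$, whereas on a path $n/T$ can be improved by at most a logarithmic factor. The estimator is not computationally efficient.

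## I. Introduction

Policy evaluation is a basic task in reinforcement learning, and TD learning is its standard solution. In many systems the rewards also depend on a process that the agent cannot see, such as the noise in a communication channel. Amiri and Magnússon [1] model this by a Markov Reward Process (MRP) with independent observable and hidden components. They prove that TD learning on the observable component converges to $(\mathbf I-\gamma\mathbf P_{\mathrm O})^{-1}\mathbf R\boldsymbol\pi_{\mathrm H}$. Their later work [2] studies hidden switching of the transitions and decision-making. These convergence results are asymptotic, and they leave open how much data is needed to find the limit.

For fully observed processes, there are finite-time bounds for TD learning [3], [4] and near-minimax rates along one trajectory [5]. Minimax bounds are also available for exogenous contexts that the learner can sample [6]. In the model of [1], however, one small unobserved chain generates the reward noise of all observable states. TD learning averages this noise separately at each state. It is natural to ask whether the states can share their samples.

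The closest work concerns hidden Markov models. Zhang and Weinberger [7], and then Karagulyan and Ndaoud [8], show that memory in a binary hidden chain improves the minimax rate for a high-dimensional mean. Abraham, Naulet and Gassiat [9] quantify how learning deteriorates as that memory vanishes. In [7] and [8], every coordinate is seen at every time. In our problem one coordinate is seen at a time, and a second Markov chain selects it. Clustering states from a trajectory is studied in [10], where the clusters are visible in the transitions. Here they are visible only in the rewards.

The key contribution of this paper is to determine how far TD learning can be improved in the model of [1], under the regularity and persistence assumptions of Section III. We prove the lower bound $n/T$ for TD learning and the lower bound $d_T/T$ for all estimators. We then match the latter, up to an additive logarithm in $d_T$, when the observable transition matrix is known and the trajectory is long enough to cover the states. We also bound the extra cost of learning that matrix. In particular, non-Markovian reward noise can make evaluation strictly easier than independent noise.

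We borrow several ideas. An independence number replaces the number of arms in bandits with side observations [11], although there the graph is given and observations are shared directly. Our $d_T$ is a weighted form of the Motzkin–Straus formula [12], and our random ordering comes from the proof of the Caro–Wei bound [13]. The hard instances are related to sign synchronization on graphs [14]. The last step of the estimator is penalized model selection [15].

The paper is organized as follows. Section II gives background, and Section III states the assumptions and two examples. Section IV presents the algorithm and the main results, which are proved in Sections V and VI. Section VII computes the rates in the examples, and Section VIII concludes.

### A. Notation

Vectors and matrices are bold, and sets are calligraphic. A set in place of an index denotes a sum, as in $\mathbf A(o,\mathcal B)=\sum_{o'\in\mathcal B}\mathbf A(o,o')$. Inequalities between matrices are entrywise.

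We fix an integer $m\ge2$ and numbers $\lambda\in(0,1)$, $K\ge4/(1-\lambda)$ and $\gamma\in[0,1)$. The positive constants $c,C$ depend only on these four parameters and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

## II. Preliminaries

### A. Markov Chains

Consider a finite, irreducible and aperiodic chain with transition matrix $\mathbf P$ and invariant distribution $\boldsymbol\pi$. The mean return time to a state $s$ is $1/\boldsymbol\pi(s)$. The mixing time $t_{\rm mix}$ is the first $t$ at which every row of $\mathbf P^t$ is within $1/4$ of $\boldsymbol\pi$ in total variation [16]. By Jensen's inequality, a stochastic matrix is nonexpansive in the Euclidean norm weighted by an invariant distribution.

We use two standard results.

**Proposition 1** ([17], Corollary 2.10 and the remark following it): Let $(H_k)$ be such a chain, started from $\boldsymbol\pi$. Suppose that changing $H_k$ alone changes $F=F(H_1,\dots,H_T)$ by at most $c_k$. Then
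$$\mathbf{Pr}\big[|F-\mathbf EF|\ge x\big]\le2\exp\Big(-\frac{2x^2}{9\,t_{\rm mix}\sum_kc_k^2}\Big).$$

**Proposition 2** ([18], Theorem 2.2): If two distributions have Kullback–Leibler divergence at most $x$, then the two error probabilities of any test between them sum to at least $e^{-x}/2$.

### B. TD Learning with Hidden States

Following [1], let $(O_k)$ and $(H_k)$ be Markov chains on finite sets $\mathcal O$ and $\mathcal H$, with $|\mathcal O|=n\ge2$. Their transition matrices are $\mathbf P_{\mathrm O},\mathbf P_{\mathrm H}$ and their invariant distributions are $\boldsymbol\pi_{\mathrm O},\boldsymbol\pi_{\mathrm H}$. The agent observes $O_k$ and $R_k=\mathbf R(O_k,H_k)$ for $k=1,\dots,T$. We assume $T\ge n$ and write $N=T/n$. The target is the TD limit
$$\mathbf v^*=(\mathbf I-\gamma\mathbf P_{\mathrm O})^{-1}\mathbf r,\qquad\mathbf r=\mathbf R\boldsymbol\pi_{\mathrm H}.$$
Errors are measured in the norm $\|\mathbf x\|_{\mathbf D}^2=\sum_o\boldsymbol\pi_{\mathrm O}(o)\mathbf x(o)^2$.

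We call an estimator *affine* if, for each fixed observable trajectory, it is an affine function of $R_1,\dots,R_T$. TD learning is affine whenever its initialization and step-sizes do not depend on the rewards. It remains affine with eligibility traces or iterate averaging. Least-squares TD is affine, as is $(\mathbf I-\gamma\mathbf P_{\mathrm O})^{-1}$ applied to the sample mean rewards of the states.

## III. Markov Reward Processes with Persistent Hidden States

**Assumption 1:** The two chains are independent, irreducible, aperiodic and stationary. The entries of $\mathbf R$ lie in $[-1,1]$.

**Assumption 2:** We have $1/(Kn)\le\boldsymbol\pi_{\mathrm O}(o)\le K/n$ for all $o$, and $\mathbf P_{\mathrm O}^2\ge\mathbf P_{\mathrm O}/K$.

The last condition holds if the chain is *lazy*, meaning $\mathbf P_{\mathrm O}(o,o)\ge1/K$ for all $o$. The whole assumption holds if the chain is *dense*, meaning that all entries of $n\mathbf P_{\mathrm O}$ lie in $[K^{-1/2},K^{1/2}]$. The bounds on $\boldsymbol\pi_{\mathrm O}$ imply that every column sum of $\mathbf P_{\mathrm O}^t$ is at most $K^2$.

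**Assumption 3:** The hidden chain has at most $m$ states, mixing time at most $K$, and $\boldsymbol\pi_{\mathrm H}(h)\ge1/K$ for all $h$. It is *persistent*: for every $t\ge0$ there are real numbers $b_0,\dots,b_{m-1}$ with
$$\mathbf I=\sum_{j=0}^{m-1}b_j\mathbf P_{\mathrm H}^{t+j},\qquad\sum_j|b_j|\le K\lambda^{-t}.\tag{1}$$

Persistence is a quantitative form of invertibility. Suppose that all eigenvalues of $\mathbf P_{\mathrm H}$ have modulus greater than $\lambda$, and let $\mathbf F$ be the companion matrix of its characteristic polynomial. By the Cayley–Hamilton theorem, $\mathbf P_{\mathrm H}^{-t}$ is a combination of $\mathbf I,\dots,\mathbf P_{\mathrm H}^{|\mathcal H|-1}$ with coefficient vector $\mathbf F^{-t}\mathbf e_1$. The spectral radius of $\mathbf F^{-1}$ is less than $1/\lambda$, so (1) holds for large $K$. Thus every irreducible, aperiodic and invertible hidden chain satisfies Assumption 3 for some $m,\lambda,K$.

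To state the rate, define
$$\mathbf M=(\mathbf I-\lambda^2\mathbf P_{\mathrm O})^{-1},\qquad\mathbf A(o,o')=\min\big\{1,\ N\big(\mathbf M(o,o')+\mathbf M(o',o)\big)\big\}.$$
The matrix $\mathbf A$ is symmetric with unit diagonal. An entry is large when the two states are often visited before the hidden chain forgets its value. The *effective dimension* is
$$d_T=\Big(\min_{\mathbf x}\mathbf x^{\mathrm T}\mathbf A\mathbf x\Big)^{-1},\tag{2}$$
where the minimum is over probability vectors on $\mathcal O$. We have $1\le d_T\le n$. If $\mathbf A-\mathbf I$ is the adjacency matrix of a graph, then (2) is its independence number [12].

The following examples are large versions of the two applications in [1].

### A. Example I: Many Packet Classes on One Channel

A node sends packets of $n$ classes over a channel with a few noise levels. Any class can follow any other with probability of order $1/n$, so the observable chain is dense. Each class has its own unknown reward at each noise level.

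### B. Example II: A Slowly Changing Number of Servers

The observable state is the number of active servers, which changes by at most one per period. The hidden state is the demand level. More generally, consider a *walk on a connected graph* satisfying Assumption 2, with $\mathbf P_{\mathrm O}(o,o')\ge1/K$ when $o,o'$ are equal or adjacent and $\mathbf P_{\mathrm O}(o,o')=0$ otherwise. The server model is a walk on a path.

## IV. Algorithm and Main Results

Write $U_k=(O_k,R_k)$. A *symbol* is a possible value $u=(o,x)$ of $U_k$, and $o$ is its *row*. There are at most $mn$ symbols. The unknown *type* of $u$ is the set $\mathcal S_u=\{h:\mathbf R(o,h)=x\}$. With $\mathbf p(u)=\boldsymbol\pi_{\mathrm H}(\mathcal S_u)$, we have
$$\mathbf r(o)=\sum_{x:\,(o,x)\text{ is a symbol}}x\,\mathbf p(o,x).\tag{3}$$
There are at most $2^m$ types, and symbols of one type have the same value of $\mathbf p$. The algorithm uses the first half of the trajectory to weigh possible assignments of types, and the second half to pool frequencies. It operates on the symbols that occur in the trajectory.

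**Step 1: Candidate hidden chains.** Set $L=\lceil\log N/\log\lambda^{-2}\rceil$ and
$$\epsilon_0=\frac{\lambda^{L+m}}{4K^2m(L+m)}.$$
For each $m'\le m$, partition the pairs $(\mathbf P_{\mathrm H},\boldsymbol\pi_{\mathrm H})$ on $\{1,\dots,m'\}$ that satisfy Assumption 3 by a grid of mesh $\epsilon_0$. Choose one transition matrix from each nonempty cell. The resulting set $\mathcal N$ has $\log|\mathcal N|\le CL$.

For $\mathbf Q\in\mathcal N$, subsets $\mathcal S,\mathcal S'$ of its state space, and $t\in\mathbb Z$, let
$$\delta_t(\mathcal S',\mathcal S)=\mathbf{Pr}_{\mathbf Q}\big[1\{H_0\in\mathcal S'\}\ne1\{H_t\in\mathcal S\}\big],\qquad\Delta_t=\delta_t(\mathcal S',\mathcal S)-\delta_t(\mathcal S,\mathcal S),$$
where the chain is stationary. Call $t$ a *good lag* for $(\mathbf Q,\mathcal S,\mathcal S')$ if $1\le|t|<L+m$ and $|\Delta_t|\ge\lambda^{|t|}/K^2$.

**Step 2: Tests.** Fix $\mathbf Q$, sets $\mathcal S\ne\mathcal S'$, a symbol $u$ in row $o$, and a set $\mathcal V$ of reference symbols whose rows form the set $\mathcal B$. Let $\mathcal I$ consist of the pairs $(k,l)\in\{1,\dots,T/2\}^2$ with $O_k=o$, $O_l\in\mathcal B$ and $l-k$ good. Let $D_{kl}$ be the indicator that exactly one of $U_k=u$ and $U_l\in\mathcal V$ holds. Writing $t=l-k$ in each summand, set
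$$G=\sum_{(k,l)\in\mathcal I}\lambda^{2|t|},\qquad X=\sum_{(k,l)\in\mathcal I}\lambda^{|t|}\operatorname{sgn}(\Delta_t)\Big(\delta_t(\mathcal S,\mathcal S)+\frac{\Delta_t}2-D_{kl}\Big).$$
With $a=(1-\lambda)^2/(2304K^5)$, define
$$W(u,\mathcal V,\mathcal S,\mathcal S')=\exp\big(aG\,1\{X>0\}\big),\qquad w(u,\mathcal V,\mathcal S)=\min_{\mathcal S'\ne\mathcal S}W(u,\mathcal V,\mathcal S,\mathcal S').$$

**Step 3: A distribution over labelings.** Give the symbols independent uniform marks in $[0,1]$ and order them by their marks. A *labeling* $\sigma$ assigns to each symbol a subset of the state space of $\mathbf Q$. Let $\mathcal V^\sigma_u(\mathcal S)$ be the set of symbols that precede $u$ and have label $\mathcal S$. Define
$$q(\mathbf Q,\sigma)=\frac1{|\mathcal N|}\prod_u\frac{w\big(u,\mathcal V_u^\sigma(\sigma(u)),\sigma(u)\big)}{\sum_{\mathcal S}w\big(u,\mathcal V_u^\sigma(\mathcal S),\mathcal S\big)}.\tag{4}$$
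Each factor is a distribution for the label of $u$ given the earlier labels, so $q$ sums to one.

**Step 4: Pooling.** Among the visits to the row of $u$ in the second half, let $\hat{\mathbf p}(u)$ be the fraction that produce $u$, or zero if there are no visits. With $\beta=1152K^2(2^m+1)$, minimize
$$N\|\hat{\mathbf p}-\mathbf y\|_2^2+\beta\log\frac1{q(\mathbf Q,\sigma)}\tag{5}$$
over $(\mathbf Q,\sigma)$ and over vectors $\mathbf y$ that are constant on each label class of $\sigma$. Insert the minimizing $\mathbf y$ in (3) and clip to $[-1,1]$. Call the result $\hat{\mathbf r}$.

These steps use only the trajectory and $m,\lambda,K$. When $\mathbf P_{\mathrm O}$ is unknown, we also use the empirical transition matrix $\hat{\mathbf P}$ of the closed path $O_1,\dots,O_T,O_1$, with arbitrary stochastic rows at unvisited states.

We first state the lower bounds.

**Theorem 1:** Fix an irreducible and aperiodic observable chain satisfying Assumption 2, and let $T\ge n$. There is a two-state hidden chain, depending on $N$ and satisfying Assumption 3, for which the following hold under Assumption 1, even if both transition matrices are known.

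a) For every estimator $\hat{\mathbf v}$ there is a reward matrix with
$$\mathbf E\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}^2\ge c\,\frac{d_T}T.$$

b) For every affine estimator there is a reward matrix with $\|\mathbf v^*\|_\infty^2\le Cn/T$ and
$$\mathbf E\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}^2\ge c\,\frac nT.$$

*Proof:* See Section V. ■

For the upper bound, let $t_{\rm hit}=\max_{o,o'}\mathbf E[\min\{k\ge1:O_k=o'\}\mid O_0=o]$. The return-time formula gives $t_{\rm hit}\ge n$.

**Theorem 2:** There is a constant $C_0=C_0(m,\lambda,K)$ with the following property. Suppose that Assumptions 1–3 hold, $T$ is a multiple of four, and $T\ge C_0t_{\rm hit}\log T$.

a) The estimator $\hat{\mathbf v}=(\mathbf I-\gamma\mathbf P_{\mathrm O})^{-1}\hat{\mathbf r}$ satisfies
$$\mathbf E\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}^2\le C\,\frac{d_T+\log N}T.$$

b) With $s^2=\mathbf E[\operatorname{Var}(\mathbf v^*(O_2)\mid O_1)]$, the estimator $\hat{\mathbf v}=(\mathbf I-\gamma\hat{\mathbf P})^{-1}\hat{\mathbf r}$ satisfies
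$$\mathbf E\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}^2\le C\,\frac{d_T+\log N+ns^2}T.$$

The term $\log N$ can be omitted if $\mathbf P_{\mathrm H}$ is known and we take $\mathcal N=\{\mathbf P_{\mathrm H}\}$, or if the observable chain is dense and we take $L=1$.

*Proof:* See Section VI. ■

Theorems 1a) and 2a) match, up to the term $\log N$, for each individual observable chain. The term $ns^2/T$ is due to transition noise, which is present without hidden states as well. On the instances of Theorem 1b), Lemma 1 below gives $ns^2\le Cn^2/T\le Cd_T$. The separation from TD learning on those instances therefore persists when all three matrices are unknown, as in [1].

## V. Proof of Theorem 1

We hide independent signs at states that are rarely visited close together. The first lemma supplies such states, and its part a) is also used for the upper bound.

### A. The Effective Dimension

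**Lemma 1:**

a) For every $\mathcal W\subseteq\mathcal O$, we have $\sum_{o\in\mathcal W}1/\mathbf A(o,\mathcal W)\le d_T$. In particular, $d_T\ge cn^2/T$.

b) There is a set $\mathcal W$ with $|\mathcal W|\ge d_T/4$ such that, for all $o\in\mathcal W$,
$$N\sum_{o'\in\mathcal W\setminus\{o\}}\big(\mathbf M(o,o')+\mathbf M(o',o)\big)<1.\tag{6}$$

*Proof:* For a), take $\mathcal W$ nonempty. Put $\mathbf y(o)=1/\mathbf A(o,\mathcal W)$ on $\mathcal W$ and zero elsewhere. By symmetry of $\mathbf A$ and $2xy\le x^2+y^2$,
$$\mathbf y^{\mathrm T}\mathbf A\mathbf y\le\sum_{o\in\mathcal W}\mathbf y(o)^2\mathbf A(o,\mathcal W)=\|\mathbf y\|_1.$$
Taking $\mathbf x=\mathbf y/\|\mathbf y\|_1$ in (2) gives $d_T\ge\|\mathbf y\|_1$. The particular case follows from $\mathbf A(o,\mathcal O)\le N(1+K^2)/(1-\lambda^2)$.

For b), let $\mathbf x$ attain the minimum in (2). The first-order conditions give $(\mathbf A\mathbf x)(o)=1/d_T$ on its support, so $\mathbf x(o)\le1/d_T$. Select each $o$ independently with probability $d_T\mathbf x(o)/2$. Given that $o$ is selected, the sum of $\mathbf A(o,o')$ over the other selected states has mean at most $1/2$. It is therefore less than one with probability at least $1/2$.

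Keep the selected states for which this sum is less than one. Their expected number is at least $d_T/4$, so some outcome has at least that many. The off-diagonal entries of $\mathbf A$ between kept states are less than one and hence are not truncated. This gives (6). ■

### B. Part a)

Let $\mathcal H=\{-1,1\}$, $\theta=1/(2\sqrt N)$, $\boldsymbol\pi_{\mathrm H}(h)=(1+\theta h)/2$, and
$$\mathbf P_{\mathrm H}=\lambda\mathbf I+(1-\lambda)\mathbf 1\boldsymbol\pi_{\mathrm H}^{\mathrm T}.$$
Then $\boldsymbol\pi_{\mathrm H}\ge1/4$ and $t_{\rm mix}\le4/(1-\lambda)$. The eigenvalues are $1$ and $\lambda$, so (1) holds with $b_0=(\lambda^{-t}-\lambda)/(1-\lambda)$, $b_1=1-b_0$, and all other coefficients zero. Hence Assumption 3 holds.

Take $\mathcal W$ from Lemma 1b). For $\omega\in\{-1,1\}^{\mathcal W}$, put $\mathbf R(o,h)=\omega(o)h$ on $\mathcal W$ and zero elsewhere. Then $\mathbf r(o)=\theta\omega(o)$ on $\mathcal W$.

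Condition on the observable trajectory, whose law does not depend on $\omega$. Let $k_1<k_2<\cdots$ be the times spent in $\mathcal W$, and let $g_i=k_i-k_{i-1}$, with $g_1=\infty$. Given the earlier rewards, $R_{k_i}$ is a sign with mean
$$\omega(O_{k_i})\Big(\lambda^{g_i}\omega(O_{k_{i-1}})R_{k_{i-1}}+(1-\lambda^{g_i})\theta\Big),$$
where the first term is absent for $i=1$. This mean has absolute value at most $(1+\lambda)/2$. Flipping one sign $\omega(o)$ changes it by at most
$$2\theta\,1\{O_{k_i}=o\}+2\lambda^{g_i}\,1\{\text{exactly one of }O_{k_{i-1}},O_{k_i}\text{ is }o\}.$$

The divergence between signs with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$. Apply the chain rule, bound the sum over consecutive visits to $\mathcal W$ by the sum over all pairs of visits, and average over the trajectory. The divergence between the two laws of the data is at most
$$CT\Big(\theta^2\boldsymbol\pi_{\mathrm O}(o)+\sum_{o'\in\mathcal W\setminus\{o\}}\big(\boldsymbol\pi_{\mathrm O}(o)\mathbf M(o,o')+\boldsymbol\pi_{\mathrm O}(o')\mathbf M(o',o)\big)\Big)\le C,$$
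by Assumption 2 and (6).

Given $\hat{\mathbf v}$, set $\tilde{\mathbf r}=(\mathbf I-\gamma\mathbf P_{\mathrm O})\hat{\mathbf v}$. Then
$$\|\tilde{\mathbf r}-\mathbf r\|_{\mathbf D}\le2\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}.\tag{7}$$
Draw $\omega$ uniformly. By Proposition 2, for each $o\in\mathcal W$ the sign of $\tilde{\mathbf r}(o)$ differs from $\omega(o)$ with probability at least $c$. In that case the squared error at $o$ is at least $\theta^2$. The average risk is thus at least $c|\mathcal W|\theta^2/n\ge cd_T/T$. ■

If the hidden states were independent over time, the terms $\lambda^{g_i}$ would vanish. The same proof with $\mathcal W=\mathcal O$ would then give $cn/T$ for every estimator. Some memory is therefore necessary for any improvement.

### C. Part b)

Use the same construction with $\mathcal W=\mathcal O$ and uniform $\omega$. Then $\|\mathbf v^*\|_\infty\le\theta/(1-\gamma)$.

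Condition on the observable trajectory, and let $T_o$ be the number of visits to $o$. Since $\hat{\mathbf v}$ is affine, we can write $\tilde{\mathbf r}(o)=a_0+\sum_ka_kR_k$. Its error equals
$$\omega(o)\Big(\sum_{k:O_k=o}a_kH_k-\theta\Big)$$
plus a term that does not involve $\omega(o)$. The cross term vanishes when we average over $\omega(o)$.

The covariance of $H_k$ and $H_l$ is $(1-\theta^2)\lambda^{|k-l|}$. All eigenvalues of the matrix $(\lambda^{|k-l|})$ are at least $(1-\lambda)/(1+\lambda)$, the minimum of its spectral density. With $x=\sum_{k:O_k=o}a_k$, the conditional mean squared error is therefore at least
$$\theta^2(x-1)^2+\frac{cx^2}{T_o}\ \ge\ \frac1{\theta^{-2}+T_o/c}.$$
The final bound also holds when $T_o=0$. Since $\theta^{-2}=4N$ and $\mathbf ET_o\le KN$, Jensen's inequality gives mean squared error at least $c/N$ at every state. Equation (7) completes the proof. ■

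## VI. Proof of Theorem 2

The true labeling need not be recoverable. We show instead that its expected code length under $q$ is at most $\log|\mathcal N|+Cd_T$, and that the error of (5) is controlled by this code length.

Take $C_0\ge1152K^4$ large enough that $L+m\le T/4$. Since $N\ge C_0\log T$, the integer $J=\lfloor N/(16K)\rfloor$ is at least $N/(32K)$. We first analyze the algorithm as if it were given the complete set of symbols, and remove this convention in Subsection D.

Identify $\mathcal H$ with $\{1,\dots,|\mathcal H|\}$. Let $\sigma^*(u)=\mathcal S_u$, and let $\mathbf Q^*\in\mathcal N$ represent the cell of $\mathbf P_{\mathrm H}$. The laws of $(H_0,H_t)$ under $\mathbf Q^*$ and $\mathbf P_{\mathrm H}$ differ in $\ell_1$ by at most
$$m\epsilon_0(1+|t|)\le\frac{\lambda^{|t|}}{4K^2}\qquad(|t|<L+m).\tag{8}$$
All tests in Subsections B and C use $\mathbf Q^*$.

### A. Numbers of Visits

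**Lemma 2:** Fix $o\in\mathcal O$. A given block of $T/4$ consecutive times contains fewer than $J$ visits to $o$ with probability at most $2T^{-2}$. The whole trajectory contains more than $J'=\lceil4KN\rceil$ visits with probability at most $T^{-2}$.

*Proof:* Let $\xi\ge1$ be the hitting time of $o$ from any initial state. We have $\xi^j\le j\sum_{0\le l<\xi}(\xi-l)^{j-1}$. The Markov property and induction give the classical bound of Kac, $\mathbf E\xi^j\le j!\,t_{\rm hit}^{j-1}\mathbf E\xi$. For $\zeta=1/(2t_{\rm hit})$, it follows that
$$\mathbf Ee^{\zeta\xi}\le1+2\zeta\,\mathbf E\xi\le2,\qquad\mathbf Ee^{-\zeta\xi}\le1-\zeta\,\mathbf E\xi/2.$$
Let $1\le\tau_1<\tau_2<\cdots$ be the times of the visits. Their increments are independent return times with mean in $[n/K,Kn]$. By Markov's inequality,
$$\mathbf{Pr}[\tau_J>T/4]\le2e^{2\zeta JKn-\zeta T/4}\le2e^{-\zeta T/8},$$
$$\mathbf{Pr}[\tau_{J'+1}\le T]\le e^{\zeta T-J'\zeta n/(2K)}\le e^{-\zeta T}.$$
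Now use $\zeta T\ge16\log T$ and stationarity. ■

### B. The Tests

**Lemma 3:** Suppose that all symbols in $\mathcal V$ have type $\mathcal S$, and let $W=W(u,\mathcal V,\mathcal S,\mathcal S')$. If $u$ has type $\mathcal S'$, then $\mathbf EW\le3$. If $u$ has type $\mathcal S$, then $\mathbf E[1/W]\le3\,\mathbf Ee^{-aG}$.

*Proof:* Condition on the observable trajectory. This fixes $\mathcal I$ and $G$ and leaves the law of the hidden chain unchanged. If $G=0$ then $W=1$, so assume $G>0$.

For $(k,l)\in\mathcal I$, the variable $D_{kl}$ indicates that $1\{H_k\in\mathcal S_u\}\ne1\{H_l\in\mathcal S\}$. By (8) and the definition of a good lag, the conditional mean of $X$ is at least $G/(4K^2)$ if $\mathcal S_u=\mathcal S$, and at most $-G/(4K^2)$ if $\mathcal S_u=\mathcal S'$.

A time $i$ belongs to at most four pairs of each absolute lag. Let $t_i$ be the smallest absolute lag among its pairs, with $t_i=\infty$ if it has none. Changing $H_i$ changes $X$ by at most $c_i=4\lambda^{t_i}/(1-\lambda)$. Each pair has two endpoints, so $\sum_i\lambda^{2t_i}\le2G$ and $\sum_ic_i^2\le32G/(1-\lambda)^2$.

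By Proposition 1 and the choice of $a$, the event $X\le0$ has conditional probability at most $2e^{-aG}$ when $\mathcal S_u=\mathcal S$. The same bound holds for $X>0$ when $\mathcal S_u=\mathcal S'$. Both claims now follow from the definition of $W$. ■

**Lemma 4:** If $\mathcal S\ne\mathcal S'$ and $o\notin\mathcal B$, then
$$\mathbf Ee^{-aG}\le Ce^{-c\mathbf A(o,\mathcal B)}+2T^{-2}.$$
For a dense chain this also holds with $L=1$.

*Proof:* We first show that good lags are frequent. The number $\Delta_0$ is the invariant mass of the symmetric difference of $\mathcal S$ and $\mathcal S'$, so $\Delta_0\ge1/K$. For $t\ge0$, each of $\Delta_t$ and $\Delta_{-t}$ is a fixed linear function of $(\mathbf Q^*)^t$. Thus (1) gives
$$\Delta_0=\sum_jb_j\Delta_{t+j}=\sum_jb_j\Delta_{-t-j}.$$
For $1\le t\le L$, it follows that one of $t,\dots,t+m-1$ is good, and so is one of their negatives.

Put $\mathbf M_L=\sum_{t=1}^L\lambda^{2t}\mathbf P_{\mathrm O}^t$. Assumption 2 gives $\mathbf P_{\mathrm O}^{t+j}\ge K^{-j}\mathbf P_{\mathrm O}^t$ for $t\ge1$. Assign each $t\le L$ to a good lag among $t,\dots,t+m-1$. Each good lag is used at most $m$ times, so
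$$\sum_{t>0\text{ good}}\lambda^{2t}\mathbf P_{\mathrm O}^t(o,\mathcal B)\ge c\,\mathbf M_L(o,\mathcal B).\tag{9}$$

With the visit times $\tau_i$ of Lemma 2, define
$$Y_{t,j}=\sum_{i\le J,\ i\equiv j\ (\mathrm{mod}\ t)}1\{O_{\tau_i+t}\in\mathcal B\},\qquad G'=\sum_{t>0\text{ good}}\ \sum_{j=1}^t\lambda^{2t}Y_{t,j}.$$
If $\tau_J\le T/4$, then $G\ge G'$. Since $\tau_{i+t}\ge\tau_i+t$, the strong Markov property shows that $Y_{t,j}$ is binomial with success probability $\mathbf P_{\mathrm O}^t(o,\mathcal B)$.

Let $Z=\sum_{t\ge1}t\lambda^{2t}$. The weights $\lambda^{2t}/Z$, indexed by $(t,j)$, sum to at most one. Hölder's inequality and the binomial moment generating function give
$$\mathbf Ee^{-aG'}\le\prod_{t,j}\big(\mathbf Ee^{-aZY_{t,j}}\big)^{\lambda^{2t}/Z}\le\exp\Big(-\frac{1-e^{-aZ}}Z\,\mathbf EG'\Big).$$
Combining this with (9) and Lemma 2, we obtain
$$\mathbf Ee^{-aG}\le e^{-cN\mathbf M_L(o,\mathcal B)}+2T^{-2}.\tag{10}$$

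Now read the chain backward from time $T/2$ and use the negative lags. The reversed transition matrix $\tilde{\mathbf P}$ satisfies $\tilde{\mathbf P}^2\ge\tilde{\mathbf P}/K$ and $\tilde{\mathbf P}^t(o,\mathcal B)\ge K^{-2}\mathbf P_{\mathrm O}^t(\mathcal B,o)$. Its first $T/4$ times form a block covered by Lemma 2. Hence (10) also holds with $\mathbf M_L(\mathcal B,o)$ in the exponent.

Take the better of the two bounds. It remains to check that
$$N\big(\mathbf M_L(o,\mathcal B)+\mathbf M_L(\mathcal B,o)\big)\ge c\,\mathbf A(o,\mathcal B)-C.$$
The term $t=0$ of $\mathbf M=\sum_{t\ge0}\lambda^{2t}\mathbf P_{\mathrm O}^t$ does not contribute, because $o\notin\mathcal B$. The terms $t>L$ contribute at most $CN\lambda^{2L}\le C$, because row and column sums are bounded. For a dense chain with $L=1$, use instead $\mathbf M(o,o')\le C/n\le C\mathbf M_1(o,o')$ for $o\ne o'$. ■

### C. The Code Length of the True Labeling

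**Lemma 5:** The variable $\ell^*=-\log q(\mathbf Q^*,\sigma^*)$ satisfies $\mathbf E\ell^*\le\log|\mathcal N|+Cd_T$.

*Proof:* Condition on the marks and fix a symbol $u$ in row $o$. Write $w_{\mathcal S}=w(u,\mathcal V_u^{\sigma^*}(\mathcal S),\mathcal S)$. These reference sets are now deterministic, and each consists of symbols of the stated type.

Let $\mathcal B_u$ be the set of rows of $\mathcal V_u^{\sigma^*}(\mathcal S_u)$. Distinct symbols in one row have disjoint nonempty types, so $o\notin\mathcal B_u$. For $\mathcal S\ne\mathcal S_u$, bound the minimum defining $w_{\mathcal S}$ by the term $\mathcal S'=\mathcal S_u$. Bound $1/w_{\mathcal S_u}$ by the sum of $1/W$ over all alternatives. Lemmas 3 and 4 then give
$$\mathbf Ew_{\mathcal S}\le3\quad(\mathcal S\ne\mathcal S_u),\qquad\mathbf E[1/w_{\mathcal S_u}]\le C\big(e^{-c\mathbf A(o,\mathcal B_u)}+T^{-2}\big).$$
Using $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality, the expected contribution of $u$ to $\ell^*$ is
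$$\mathbf E\log\Big(1+\sum_{\mathcal S\ne\mathcal S_u}\frac{w_{\mathcal S}}{w_{\mathcal S_u}}\Big)\le\sum_{\mathcal S\ne\mathcal S_u}\sqrt{\mathbf Ew_{\mathcal S}\ \mathbf E[1/w_{\mathcal S_u}]}\le C\big(e^{-c\mathbf A(o,\mathcal B_u)}+T^{-1}\big).$$

We next average over the marks. Let $\mathcal W$ be the set of rows that contain a symbol of type $\mathcal S_u$. Given that $u$ has mark $y$, each row of $\mathcal W\setminus\{o\}$ lies in $\mathcal B_u$ independently with probability $y$. The entries of $\mathbf A$ lie in $[0,1]$, so with $c'=1-e^{-c}$,
$$\begin{aligned}\mathbf Ee^{-c\mathbf A(o,\mathcal B_u)}&=\int_0^1\prod_{o'\in\mathcal W\setminus\{o\}}\Big(1-y\big(1-e^{-c\mathbf A(o,o')}\big)\Big)\,dy\\&\le\int_0^1e^{-c'y(\mathbf A(o,\mathcal W)-1)}\,dy\le\frac C{\mathbf A(o,\mathcal W)}.\end{aligned}$$
By Lemma 1a), these bounds sum to at most $Cd_T$ over the symbols of one type. There are at most $2^m$ types, and the terms $T^{-1}$ sum to at most $m$. ■

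### D. Pooling and Part a)

Let $\mathcal F$ be generated by the observable trajectory, the first half of the hidden trajectory, and the marks. Then $q$ is $\mathcal F$-measurable. Let $N_o$ count the visits to $o$ in the second half, and let $\mathcal E\in\mathcal F$ be the event that $N_o\ge J$ for all $o$. By Lemma 2, $\mathbf{Pr}[\mathcal E^c]\le2/T$.

Work on $\mathcal E$, and put $\mathbf z=\sqrt N(\hat{\mathbf p}-\mathbf p)$. For a unit vector $\mathbf x$, changing the hidden state at one visit to $o$ changes $\mathbf x^{\mathrm T}\mathbf z$ by at most $2\sqrt N\max_{u\text{ in row }o}|\mathbf x(u)|/N_o$. The squares of these bounds sum to at most $4N/J\le128K$.

Under the stationary hidden law, $\mathbf x^{\mathrm T}\mathbf z$ has mean zero. Given $\mathcal F$, the law of the second half of the hidden trajectory has density at most $K$ with respect to that law. Proposition 1 gives
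$$\mathbf{Pr}\big[|\mathbf x^{\mathrm T}\mathbf z|\ge x\mid\mathcal F\big]\le2Ke^{-x^2/(576K^2)}.\tag{11}$$

Let $\boldsymbol\Pi_\sigma$ be the orthogonal projection onto the span of $\mathbf p$ and the vectors that are constant on the label classes of $\sigma$. Its rank is at most $2^m+1$. Applying (11) to an orthonormal basis of its range yields
$$\mathbf{Pr}\big[\|\boldsymbol\Pi_\sigma\mathbf z\|_2^2\ge x\mid\mathcal F\big]\le Ce^{-2x/\beta}.$$
Define
$$V=\max_{\mathbf Q,\sigma}\Big(\|\boldsymbol\Pi_\sigma\mathbf z\|_2^2+\frac\beta2\log q(\mathbf Q,\sigma)\Big).$$
Since $q$ sums to one, a union bound gives $\mathbf{Pr}[V\ge x\mid\mathcal F]\le Ce^{-2x/\beta}$ for $x\ge0$. Hence $\mathbf E[V\mid\mathcal F]\le C$.

Let $(\hat{\mathbf Q},\hat\sigma,\mathbf y)$ minimize (5). Put $\hat\ell=-\log q(\hat{\mathbf Q},\hat\sigma)$ and $\mathbf e=\sqrt N(\mathbf y-\mathbf p)$. Comparison with the feasible point $(\mathbf Q^*,\sigma^*,\mathbf p)$ gives
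$$\|\mathbf e\|_2^2\le2\mathbf e^{\mathrm T}\mathbf z+\beta(\ell^*-\hat\ell)\le\tfrac12\|\mathbf e\|_2^2+2\|\boldsymbol\Pi_{\hat\sigma}\mathbf z\|_2^2+\beta(\ell^*-\hat\ell).$$
Therefore $\|\mathbf e\|_2^2\le2\beta\ell^*+4V$. Equation (3) gives $\|\hat{\mathbf r}-\mathbf r\|_2^2/n\le m\|\mathbf e\|_2^2/T$, since clipping cannot increase the error.

It remains to account for unobserved symbols. If $u$ never occurs, then $|\mathbf z(u)|\ge\sqrt N/K$. By (11) and the choice of $C_0$, this has probability at most $2KT^{-2}$ on $\mathcal E$. Thus, outside an event of probability $C/T$, the event $\mathcal E$ holds and the algorithm has the complete set of symbols. On the exceptional event, each coordinate of the error is at most two. Lemma 5 now gives
$$\frac1n\mathbf E\|\hat{\mathbf r}-\mathbf r\|_2^2\le C\,\frac{d_T+\log|\mathcal N|}T.\tag{12}$$

In general $\log|\mathcal N|\le C\log N$, and in the two special cases $\log|\mathcal N|\le C\le Cd_T$. Part a) follows from Assumption 2 and $\|\hat{\mathbf v}-\mathbf v^*\|_{\mathbf D}\le\|\hat{\mathbf r}-\mathbf r\|_{\mathbf D}/(1-\gamma)$. ■

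### E. Part b)

By Lemma 2, all total visit counts $T_o$ lie in $[J,J']$ outside an event of probability $3/T$. That event contributes at most $C/T$, since $\hat{\mathbf v}$ and $\mathbf v^*$ are bounded by $1/(1-\gamma)$.

Because the path is closed, $(T_o/T)_o$ is invariant for $\hat{\mathbf P}$. When all counts lie in $[J,J']$, its entries are of order $1/n$, so $\|(\mathbf I-\gamma\hat{\mathbf P})^{-1}\|_2\le C$. Moreover,
$$\hat{\mathbf v}-\mathbf v^*=(\mathbf I-\gamma\hat{\mathbf P})^{-1}\big(\hat{\mathbf r}-\mathbf r+\gamma(\hat{\mathbf P}-\mathbf P_{\mathrm O})\mathbf v^*\big).$$

The martingale sums
$$Y_o=\sum_{k<T}1\{O_k=o\}\big(\mathbf v^*(O_{k+1})-(\mathbf P_{\mathrm O}\mathbf v^*)(o)\big)$$
satisfy $\sum_o\mathbf EY_o^2\le Ts^2$. The entry of $(\hat{\mathbf P}-\mathbf P_{\mathrm O})\mathbf v^*$ at $o$ is $Y_o/T_o$, except that the closing transition adds a bounded term to one numerator. The expected contribution of this vector to the squared error is thus at most
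$$\frac{C(Ts^2+1)}{nJ^2}\le C\,\frac{ns^2+1}T.$$
Together with (12), this proves part b). ■

## VII. The Rates in the Examples

**Corollary 1:** Let $N\ge2$.

a) For a dense chain, $d_T\asymp1+n^2/T$.

b) For a walk on a path as in Example II, $d_T\asymp1+n/\log N$.

c) For a walk as in Example II, suppose that every ball of integer radius $j$ has at least $\min\{n/2,b^j\}$ vertices, where $b>1$. Then $d_T\le2+b\,nN^{-\nu}$, with $\nu=\log b/(4\log(K/\lambda^2))$.

*Proof:* For a), every entry of $\mathbf A$ is at least $\min\{1,cN/n\}$, which gives the upper bound. The lower bound follows from Lemma 1a) and $d_T\ge1$.

For a walk on a graph and states at distance $j$,
$$(\lambda^2/K)^j\le\mathbf M(o,o')\le\lambda^{2j}/(1-\lambda^2).$$
Thus $\mathbf A(o,o')=1$ up to distance $\rho=\log N/\log(K/\lambda^2)$. If the vertices are partitioned into $k$ cells of diameter at most $\rho$, then $\mathbf x^{\mathrm T}\mathbf A\mathbf x$ is at least the sum of the squared cell masses. This sum is at least $1/k$, so $d_T\le k$.

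A path can be divided into at most $1+n/\rho$ such intervals. On a path, the upper bound on $\mathbf M$ also gives $\mathbf A(o,\mathcal O)\le C\log N$. Lemma 1a) completes b).

For c), choose a maximal set of centers at pairwise distances greater than $\rho/2$, and assign each vertex to a nearest center. The cells have diameter at most $\rho$. The balls of radius $\lfloor\rho/4\rfloor$ around the centers are disjoint, so there are at most $\max\{2,nb^{-\lfloor\rho/4\rfloor}\}$ centers. ■

Suppose that $\mathbf P_{\mathrm O}$ is known and that $T$ is as in Theorem 2. In Example I we have $t_{\rm hit}\le\sqrt K\,n$, and the minimax error over all hidden chains and reward matrices satisfying our assumptions is of order
$$\frac1T+\frac{n^2}{T^2}.$$
For $\epsilon\le c/\log n$, root mean squared error $\epsilon$ therefore takes order $n/\epsilon+1/\epsilon^2$ samples. TD learning needs at least order $n/\epsilon^2$. By Lemma 1a), no observable chain satisfying Assumption 2 has a better rate than a dense one.

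In Example II, if also $\log^2N\le n$, the minimax error on a path is of order $n/(T\log(T/n))$. Only a logarithmic gain over $n/T$ is possible there. By part c), walks on bounded-degree expanders have an effective dimension that decreases at least polynomially in $T/n$ until it is bounded.

## VIII. Conclusion

For MRPs with a small persistent hidden chain and a regular observable chain, we determined how accurately the TD limit can be estimated. With known observable transitions and a sufficiently long trajectory, the number of states is replaced by a weighted independence number, up to an additive logarithm. Affine methods such as TD learning cannot obtain this gain.

The upper bound uses the fact that rewards are exact functions of the two states, as in [1]. We have not optimized the dependence on $m$, $\lambda$, $K$ or $\gamma$. It remains open whether the logarithm can always be removed, and whether the same rates can be reached in polynomial time.
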